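# FedStrat: The Minimax Rate of Marginal Likelihood Training in Personalised Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedPop model of Kotelevskii et al. (2022) personalises federated learning through a random effect of dimension $d$ attached to each client. For convex objectives, its training guarantee decays no faster than $K^{-1/2}$ in the number $K$ of rounds, and only down to a bias floor. We show that this is not the true difficulty of the problem. Suppose that $b$ clients are each active with probability $p$ and evaluate their model $M$ times per active round. Under weaker assumptions, a new algorithm, FedStrat, has no bias floor and a leading error term of order

$$b^{-1/2}\,(pMK)^{-\frac12-\frac{3}{3d+2}} .$$

This term depends neither on the compression level nor on the dimension of the shared parameter. We prove a lower bound over all randomised algorithms which matches it up to a constant factor. The lower bound holds for every $b$ when $d\ge3$, and for large $b$ when $d\le 2$.

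## 1 Introduction

Personalised federated learning (FL) fits one model per client while sharing information through a server. Kotelevskii et al. (2022) formulate it as a mixed-effects problem. A large parameter is common to all clients, each client has a small random effect, and training maximises the likelihood with the random effects integrated out.

Their algorithm, FedSOUL, estimates gradients with unadjusted Langevin chains of step-size $\gamma$. Their Theorem 1 bounds the expected optimality gap after $K$ rounds by

$$A(\gamma)+E_K\Big/\sum_{k\le K}\eta_k .$$

Here $(\eta_k)$ are the server step-sizes and $A(\gamma)$ is of order $\gamma^{1/2}$. The term $E_K$ grows linearly with $(\omega/p)\sum_k\eta_k^2$, where $\omega$ measures the compression noise. Whatever the step-sizes, this bound is at least of order $\gamma^{1/2}+K^{-1/2}$. An exact sampler would remove the first term, but the usual stochastic approximation bound would keep the second. We ask what the best possible rate is.

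**Proposed Approach.** The assumptions that make Langevin chains well behaved also make the integrand Lipschitz in the random effect. FedStrat exploits this through stratified sampling. It estimates gradients and differences of gradients at two different resolutions, and combines them in a two-loop accelerated scheme.

**Benefits.** The bias floor disappears, and the exponent of $K$ exceeds $1/2$ for every $d$. For $d=2$, the value in the synthetic experiment of Kotelevskii et al. (2022), the exponent is $7/8$. The leading term decreases as $b^{-1/2}$. Compression only affects a term of order $K^{-2}\log^2K$.

**Outline and Contributions.** Section 2 describes the algorithm. Section 3 states the convergence bound (Theorem 1) and the matching lower bound (Theorem 2). Section 4 discusses earlier work and the origin of our tools. Complete proofs are in the supplement.

## 2 Proposed Approach

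**Problem Formulation.** Client $i\in[b]$ holds data $\mathrm D_i$ and has a random effect $z\in\mathbb R^d$. The vector $\theta\in\Theta\subset\mathbb R^{d_\Theta}$ gathers the fixed effect and the parameter of the population prior. Set

$$U_i(\theta,z)=-\log \mathrm p(\mathrm D_i,z\mid\theta)-b^{-1}\log \mathrm p(\theta),\qquad Z_i(\theta)=\int_{\mathbb R^d} e^{-U_i(\theta,z)}\,\mathrm dz .$$

The goal is to minimise $f=b^{-1}\sum_i f_i$ over $\Theta$, where $f_i=-\log Z_i$. We write $\theta^\star$ for a minimiser and $f^\star=f(\theta^\star)$. The objective of Kotelevskii et al. (2022) is $bf$.

An *evaluation* returns $U_i$ and $\nabla U_i$ at one point of $\Theta\times\mathbb R^d$. In a round, each active client receives one vector, makes at most $M$ evaluations and uploads one compressed vector. Inactive clients do nothing, and clients keep their state between rounds. This is the budget of the stateful version of FedSOUL.

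**Local Estimator.** For $\xi\in(0,1)^d$, let $z(\xi)_l=\tan(\pi(\xi_l-1/2))$ and

$$q_i(\theta,\xi)=e^{-U_i(\theta,z(\xi))}\prod_{l=1}^d\pi\big(1+z(\xi)_l^2\big).$$

Then $Z_i=\int q_i(\cdot,\xi)\,\mathrm d\xi$. For $1/h\in\mathbb N^*$, split $(0,1)^d$ into cubes of side $h$ and draw an independent uniform point $\xi_c$ in each cube $c$. The *stratified estimate with mesh $h$* is the random function $\hat Z=h^d\sum_c q_i(\cdot,\xi_c)$.

The function $-\log\hat Z$ is biased, and averaging over clients does not reduce a bias, so we correct it. Given a *size* $m\in\mathbb N^*$, let $h=\min\{h_0,1/\lceil m^{1/d}\rceil\}$, where $h_0$ is a constant fixed in Lemma S2. The client draws independent estimates $\hat Z_0,\hat Z_1$ with mesh $h$ and $\hat Z_2,\dots,\hat Z_J$ with mesh $h_0$. It then forms

$$\hat f_i=-\log\hat Z_0+\sum_{j=1}^J\frac1j\prod_{l=1}^j\Big(1-\frac{\hat Z_l}{\hat Z_0}\Big). \tag{1}$$

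**Requests.** For $x,y\in\Theta$ and a function $u$, define

$$\mathcal D_1u=\nabla u(x),\qquad \mathcal D_2u=\frac{\nabla u(x)-\nabla u(y)}{\|x-y\|},$$

with $\mathcal D_2u=0$ if $x=y$. A *request* of type $r\in\{1,2\}$ and size $m$ occupies a window of rounds of fixed length.

During its active rounds in the window, client $i$ receives the points and computes $Y_i=\mathcal D_r\hat f_i$ with fresh randomness. It then uploads $J'$ compressed residuals: starting from $\tilde Y_i=0$, both sides repeat

$$\tilde Y_i\leftarrow\tilde Y_i+(1+\omega)^{-1}\mathscr C(Y_i-\tilde Y_i). \tag{2}$$

The *answer* is $b^{-1}\sum_i\tilde Y_i$ if all clients finish within the window, and $0$ otherwise. Lemma S3 specifies $J$, $J'$ and the window length.

**Algorithm.** Let $L\ge1$ be the Lipschitz constant of $\nabla f$ given by Lemma S1. Put $A_k=k(k+1)/2$ and $a_k=2/(k+1)$.

> **Algorithm 1: FedStrat**
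>
> **Input:** loop lengths $T,N$, sizes $m_1,m_2$, and $\theta_0=v_0\in\Theta$. Set $\mu=8L/A_N$ and $\nu_k=8L+\mu A_k$.
>
> For $t=1,\dots,T$:
>
> 1. Define $X_t(w)=(1-a_t)\theta_{t-1}+a_tw$ and set $w_0=\bar w_0=v_{t-1}$.
> 2. Let $g_t$ answer a request of type 1 and size $m_1$ at $X_t(w_0)$.
> 3. For $k=1,\dots,N$:
>    - Set $\underline w_k=(1-a_k)\bar w_{k-1}+a_kw_{k-1}$.
>    - Let $\Delta$ answer a request of type 2 and size $m_2$ at $(X_t(\underline w_k),X_t(w_0))$.
>    - Set $g_{t,k}=g_t+a_t\|\underline w_k-w_0\|\,\Delta$.
>    - Set $w_k=\arg\min_{w\in\Theta}\big\{kt\langle g_{t,k},w\rangle+\frac{k\mu}2\|w-w_0\|^2+\frac{\nu_{k-1}}2\|w-w_{k-1}\|^2\big\}$.
>    - Set $\bar w_k=(1-a_k)\bar w_{k-1}+a_kw_k$.
> 4. Set $v_t=w_N$ and $\theta_t=X_t(\bar w_N)$.
>
> **Output:** $\hat\theta=\theta_T$.

**Computation Complexity.** Each server step is one projection onto $\Theta$. A client can accumulate (1) and its gradient on the fly, storing $O(d_\Theta+d)$ numbers.

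Unlike FedSOUL, the method reads the value of $U_i$ as well as its gradient. This value is needed only up to an additive function of $\theta$, which cancels in the weights. It is the quantity a Metropolis step would use, and backpropagation computes it along with the gradient.

## 3 Theoretical Guarantees

**Non-Asymptotic Convergence Bounds.** We make four assumptions. Below, $\nabla U_i$ is the gradient in $(\theta,z)$.

**H1.** $\Theta$ is convex, closed and contained in the ball of radius $R_\Theta$ about the origin. The average $f$ is convex on $\Theta$.

**H2.** Each $U_i$ is continuously differentiable near $\Theta\times\mathbb R^d$. There are $\mathtt m,\mathtt L>0$ such that the following hold for all $i\in[b]$, $\theta,\theta'\in\Theta$ and $z\in\mathbb R^d$, with $V(z)=\exp\{\mathtt m\sqrt{1+\|z\|^2}/4\}$:

- (i) $\|\nabla U_i(\theta,z)\|\le\mathtt LV^{1/4}(z)$;
- (ii) $\|\nabla U_i(\theta,z)-\nabla U_i(\theta',z)\|\le\mathtt LV^{1/2}(z)\|\theta-\theta'\|$;
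- (iii) $\langle\nabla_zU_i(\theta,z),z\rangle\ge\mathtt m\|z\|-\mathtt L$.

**H3.** Each call to the compressor uses fresh randomness. For some $\omega\ge0$ and all $v$, it satisfies $\mathbb E\,\mathscr C(v)=v$ and $\mathbb E\|\mathscr C(v)-v\|^2\le\omega\|v\|^2$.

**H4.** The sets of active clients are independent across rounds and independent of all other randomness. In each round, each client is active with probability $p\in(0,1]$.

H1 and H2 are weaker than the conditions used by Kotelevskii et al. (2022). H2 follows from their A8, together with A5 and the gradient growth bound under which their supplement proves their theorem. We do not need each $f_i$ to be convex, nor $\nabla_zU_i$ to be Lipschitz in $z$.

Define

$$\alpha_d=\frac12+\frac3{3d+2}=\frac{3d+8}{6d+4}.$$

**Theorem 1.** *Assume H1–H4. There is a constant $C$, depending only on $(d,\mathtt m,\mathtt L,R_\Theta)$, such that the following holds for all $b,K,M\in\mathbb N^*$. With the parameters of Section S1.2, FedStrat uses at most $K$ rounds and*

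$$\mathbb E[f(\hat\theta)]-f^\star\le C\left[\frac1{\sqrt b\,(pMK)^{\alpha_d}}+\Big(\frac{(1+\omega)\log(2bK)}{pK}\Big)^2\right].$$

Since $\alpha_d\le11/10$, the first term dominates for large $K$. Partial participation and local work enter it only through $pMK$, the expected evaluation budget of a client.

**Optimality.** The next result covers every randomised algorithm that learns about the model only through evaluations, with at most $M$ per active client and round. Communication is unrestricted, and each evaluation may depend on all earlier evaluations by all clients.

**Theorem 2.** *For each $d$ there are constants $c_d,C_d,\mathtt L_d>0$ with the following property. Assume H4 and $n:=pMK\ge1$. If $d\le2$, assume also that $b\ge C_d\,n^{(8-3d)/(3d+2)}$. Let $\Theta$ be the closed unit ball in dimension $d_\Theta\ge C_d\,b^2n^4$.*

*Then, for every algorithm that returns $\hat\theta\in\Theta$ after $K$ rounds, there is a model satisfying H1 and H2 with $(\mathtt m,\mathtt L)=(1,\mathtt L_d)$ such that*

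$$\mathbb E[f(\hat\theta)]-f^\star\ge\frac{c_d}{\sqrt b\,(pMK)^{\alpha_d}}.$$

*In this model $\nabla U_i$ is moreover $\mathtt L_d$-Lipschitz jointly in $(\theta,z)$.*

The leading term of Theorem 1 is therefore optimal among bounds that do not depend on $d_\Theta$. A single gradient can be estimated at rate $n^{-1/2-1/d}$ (Lemma S2), and $\alpha_d<1/2+1/d$. Hence minimising the marginal objective is strictly harder than computing its gradient.

For $d\ge3$, requiring each $f_i$ to be convex does not change the exponent of $K$. Indeed, the proof of Theorem 2 uses only the expected total evaluation budget. Giving every client the one-client model built for the budget $bn$ thus yields the lower bound $c_d(bn)^{-\alpha_d}$.

## 4 Related Works

**Marginal Likelihood Optimisation.** FedSOUL extends the scheme of De Bortoli et al. (2021), whose analysis builds on Atchadé et al. (2017). Other work treats biased chains within EM (Gruffaz et al., 2024), federated EM (Dieuleveut et al., 2021) and particle methods (Kuntz et al., 2023; Sharrock and Akyildiz, 2026). To our knowledge, none of these gives a rate faster than $K^{-1/2}$ under H1 and H2 with a fixed number of evaluations per round.

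*Table 1: Dependence on $K$ of bounds for convex objectives.*

| Method | Bias floor | Leading term | $\omega$ in leading term |
|---|---|---|---|
| FedSOUL | $\gamma^{1/2}$ | $K^{-1/2}$ | yes |
| Same recursion with exact posterior draws | none | $K^{-1/2}$ | yes |
| FedStrat (Theorem 1) | none | $K^{-\alpha_d}$ | no |
| Lower bound (Theorem 2) | – | $K^{-\alpha_d}$ | – |

**Quadrature in Optimisation.** The stratified estimate is due to Haber (1966); see Chopin and Gerber (2022) for extensions. Regularity in a low-dimensional variable has been exploited in variational inference (Buchholz et al., 2018), in strongly convex federated problems (Jadbabaie et al., 2022) and in trust-region methods (Amici et al., 2026). Li et al. (2021) fit federated mixed models by Gauss–Hermite quadrature.

The gradient reuse method of arXiv:2612.30759 is close in spirit. Under its own assumptions, its optimality is inherited from the $n^{-1/2-1/d}$ lower bound for integration. In our class, Theorem 2 shows that the integration rate cannot be attained.

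**Origin of the Tools.** The correction in (1) is a truncated Taylor-series estimator, as in Blanchet et al. (2015). The recursion (2) is the compressed-difference update of Mishchenko et al. (2019). Algorithm 1 combines the anchor gradient of Johnson and Zhang (2013) with accelerated gradient sliding (Lan and Ouyang, 2022). Allen-Zhu (2018) gave accelerated rates for convex averages of non-convex terms.

**Lower Bounds.** Our construction uses:

- bump functions, as in Bakhvalov (1959);
- the chain of maxima of Nemirovski and Yudin (1983);
- random rotations, as in Woodworth and Srebro (2016);
- smooth gates, as in Arjevani et al. (2023).

Functions that reveal a direction only inside a cone appear in Bubeck et al. (2019). Peng et al. (2026) spread hidden directions weakly over all components of non-convex finite sums. Our instance must in addition have a convex average and components whose differences are uniformly small. Lemmata S5 and S6 achieve this.

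## 5 Conclusion

We have determined the optimal rate, uniformly in the dimension of the shared parameter, for training the FedPop model with a convex objective. The rate is attained by a new algorithm, and we make no new claim about FedSOUL itself.

The constant in Theorem 1 can grow exponentially or faster with $d$, so the method is meant for small random effects. We do not claim that the second term of Theorem 1 is optimal, or that the first is optimal for fixed $d_\Theta$. The case $d\le2$ with few clients is not covered by Theorem 2.

---

# SUPPLEMENTARY MATERIAL

**Notations and conventions.** Norms are Euclidean norms or the associated operator norms, and $\partial_e$ is the derivative along $e$. The constant $C$ may change from line to line. In Section S1 it depends only on $(d,\mathtt m,\mathtt L,R_\Theta)$, and in Section S2 only on $d$.

## S1 Theoretical Analysis of FedStrat

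### S1.1 Preliminaries

Working in the affine hull of $\Theta$, we may assume that $\Theta$ has non-empty interior. Adding a constant to $U_i$ changes neither $\nabla\hat f_i$ nor $f-f^\star$, so we also assume that $U_i(\theta_0,0)=0$.

For requests of size $m$, put

$$s_1^2=b^{-1}m^{-1-2/d},\qquad s_2^2=b^{-1}m^{-1}.$$

An answer to a request of type $r$ is *ideal* if, conditionally on the past, it has mean $\mathcal D_rf$ and variance at most $C_0s_r^2$. The constant $C_0$ is provided by Lemma S3.

### S1.2 Main Result

*Proof of Theorem 1.* Let $\epsilon\in(0,1/2]$ and $Q=\max\{1,1/(b\epsilon^2)\}$. Choose

$$T=\lceil Q^{2/(3d+8)}\rceil,\qquad N=\lceil\epsilon^{-1/2}/T\rceil,\qquad m_1=\lceil Q^{3d/(3d+8)}\rceil,\qquad m_2=\Big\lceil\frac{2C_0N^3}{bL^2}\Big\rceil .$$

Since $Q\le\epsilon^{-2}$, we have $T\le2\epsilon^{-1/2}$. Hence $\epsilon^{-1/2}\le NT\le3\epsilon^{-1/2}$.

*Accuracy.* With ideal answers, Lemma S4 and $1/b\le\epsilon^2Q$ give

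$$\mathbb Ef(\theta_T)-f^\star\le C\epsilon+\frac{C}{\epsilon T\,b\,m_1^{1+2/d}}\le C\epsilon+C\epsilon\,Q^{1-\frac2{3d+8}-\frac{3d+6}{3d+8}}\le C\epsilon .$$

Apply Lemma S3 to each of the $T(N+1)$ requests, with $\tau=\epsilon/(T(N+1))$. The real run then coincides with a run fed with ideal answers, except with probability at most $2\epsilon$. By Lemma S1, $f-f^\star\le C$ on $\Theta$. So the real run also has expected gap at most $C\epsilon$.

*Number of rounds.* There are at most $C\epsilon^{-1/2}$ requests, each of size at most $C\epsilon^{-2}$. Their total size is

$$Tm_1+TNm_2\le C\Big[Q^{\frac{3d+2}{3d+8}}+NT+\frac{(NT)^4}{bT^3}\Big]\le C\big[Q^{1/(2\alpha_d)}+\epsilon^{-1/2}\big].$$

By Lemma S3, the number of rounds is at most

$$\frac Cp\Big[\frac{(b\epsilon^2)^{-1/(2\alpha_d)}}M+\frac{(1+\omega)\log(b/\epsilon)}{\sqrt\epsilon}\Big]. \tag{S1}$$

Take $\epsilon$ to be a large constant times the bracket in Theorem 1. If $\epsilon>1/2$, returning $\theta_0$ proves the claim. Otherwise $\epsilon\ge K^{-2}$ gives $\log(b/\epsilon)\le2\log(2bK)$, and (S1) is at most $K$. ∎

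### S1.3 Supporting Lemmata

**Lemma S1.** *The functions $q_i$ and $\nabla_\theta q_i$ are bounded by $C$ and $C$-Lipschitz on $\Theta\times(0,1)^d$, and $Z_i\ge1/C$. Consequently $\nabla f_i$ is bounded by $C$ and $L$-Lipschitz on $\Theta$, for some constant $1\le L\le C$.*

*Proof.* By H2(i) and our normalisation, $|U_i|\le C$ when $\|z\|\le1$. This gives $Z_i\ge1/C$. By H2(iii), the radial derivative of $U_i$ in $z$ is at least $\mathtt m-\mathtt L/\|z\|$. Integrating along rays gives $e^{-U_i}\le Ce^{-\mathtt m\|z\|/2}$.

Write $U_i(\theta,z)-U_i(\theta,z')$ as an integral of $\nabla_zU_i$ along the segment $[z',z]$. By H2(ii), this difference is Lipschitz in $\theta$, and bounding its gradient gives

$$\|\nabla_\theta U_i(\theta,z)-\nabla_\theta U_i(\theta,z')\|\le\mathtt L\max\{V(z),V(z')\}^{1/2}\|z-z'\|.$$

Hence $e^{-U_i}$, $e^{-U_i}\nabla_\theta U_i$ and their local Lipschitz constants in $(\theta,z)$ are all bounded by $Ce^{-U_i}V^{1/2}\le Ce^{-\mathtt m\|z\|/4}$. The change of variables multiplies these bounds by polynomials in $z$, so they stay bounded. Since $\Theta\times(0,1)^d$ is convex, bounded local Lipschitz constants give a global one. The last claim follows from $\nabla f_i=-\nabla Z_i/Z_i$. ∎

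**Lemma S2.** *There is a constant $h_0$, with $1/h_0$ an integer, such that for all $J\ge1$ and $r\in\{1,2\}$ the estimator (1) satisfies*

$$\|\mathcal D_r\hat f_i\|\le C,\qquad\mathbb E\|\mathcal D_r(\hat f_i-f_i)\|^2\le Cb\,s_r^2,\qquad\|\mathbb E\,\mathcal D_r(\hat f_i-f_i)\|\le h^{-1}4^{-J}.$$

*Computing $\mathcal D_r\hat f_i$ takes at most $C(m+J)$ evaluations.*

*Proof.* Fix $x\ne y$ in $\Theta$, with $y$ arbitrary if $r=1$. Define

$$|u|_0=\max\{|u(x)|,|u(y)|\},\qquad|u|_1=\max\Big\{\|\nabla u(x)\|,\|\nabla u(y)\|,\frac{|u(x)-u(y)|}{\|x-y\|}\Big\},\qquad|u|_2=\|\mathcal D_2u\|.$$

The product rule gives

$$|uv|_1\le|u|_0|v|_1+|u|_1|v|_0,\qquad |uv|_2\le|u|_0|v|_2+2|u|_1|v|_1+|u|_2|v|_0 .$$

For $h\le1/2$, the seminorm $[u]=|u|_0+|u|_1+h|u|_2$ therefore satisfies $[uv]\le[u][v]$. It is also equivalent, with absolute constants, to a seminorm coming from an inner product.

*One stratified estimate.* Let $\hat Z$ have mesh $h'\ge h$. Let $\bar\xi_c$ be the centre of cube $c$, and put $R_c=q_i(\cdot,\xi_c)-q_i(\cdot,\bar\xi_c)$. Lemma S1 and the convexity of $\Theta$ give $|R_c|_0+|R_c|_1\le Ch'$ and $|R_c|_2\le C$. Thus $[R_c]\le Ch'$. Moreover

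$$\hat Z-Z_i=(h')^d\sum_c(R_c-\mathbb ER_c)$$

is a sum of independent centred terms, and $[1/Z_i]\le C$. The relative error $\varepsilon=\hat Z/Z_i-1$ therefore satisfies

$$[\varepsilon]\le Ch',\qquad\mathbb E\big([\varepsilon]^2\big)\le C(h')^{d+2}. \tag{S2}$$

Choose $h_0\le1/2$ so that the first bound is at most $1/5$ when $h'\le h_0$.

*The series.* Let $\varepsilon_l$ be the relative error of $\hat Z_l$. Put

$$u_l=1-\frac{\hat Z_l}{\hat Z_0}=\frac{\varepsilon_0-\varepsilon_l}{1+\varepsilon_0},\qquad u=1-\frac{Z_i}{\hat Z_0}=\frac{\varepsilon_0}{1+\varepsilon_0}.$$

The function $g=1/(1+\varepsilon_0)$ satisfies $g=1-\varepsilon_0g$, so $[g]\le5/4$. Hence $[u_l]\le1/2$ and $[u]\le1/4$. Since $f_i=-\log\hat Z_0-\log(1-u)$,

$$\hat f_i-f_i=\sum_{j=1}^J\frac{u_1\cdots u_j}j-\sum_{j\ge1}\frac{u^j}j ,$$

and the series may be differentiated term by term. It follows that

$$[\hat f_i-f_i]\le2[u_1]+2[u]\le C([\varepsilon_0]+[\varepsilon_1]).$$

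For any function $v$, we have $\|\mathcal D_1v\|\le[v]$ and $\|\mathcal D_2v\|\le h^{-1}[v]$. The first two claims now follow from (S2) with $h'=h\le m^{-1/d}$, and from Lemma S1.

Given $\hat Z_0$, the functions $u_l$ are independent with mean $u$. The conditional mean of $\hat f_i-f_i$ is therefore $-\sum_{j>J}u^j/j$, whose seminorm is at most $4^{-J}$. This proves the third claim. Finally, there are at most $2h^{-d}+Jh_0^{-d}$ nodes, each used at no more than two values of $\theta$. ∎

The next lemma removes the remaining bias, the compression and the partial participation by a single coupling.

**Lemma S3.** *There is a constant $C_0$ with the following property. For any $\tau\in(0,1/2]$, a request of size $m$ can be served in a window of at most*

$$\frac Cp\Big[\frac mM+(1+\omega)\log\frac{bm}\tau\Big]$$

*rounds, so that its answer equals an ideal answer with conditional probability at least $1-2\tau$.*

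*Proof.* We argue conditionally on the past. By H3,

$$\mathbb E\|v-(1+\omega)^{-1}\mathscr C(v)\|^2\le\frac{\omega^2+\omega}{(1+\omega)^2}\|v\|^2=\frac\omega{1+\omega}\|v\|^2 .$$

After $J'$ steps of (2), we thus have $\mathbb E\|\tilde Y_i-Y_i\|^2\le Ce^{-J'/(1+\omega)}$. Take

$$J=\lceil C\log(bm/\tau)\rceil,\qquad J'=\lceil C(1+\omega)\log(bm/\tau)\rceil .$$

Since $s_r\ge b^{-1/2}m^{-3/2}$ and $h^{-1}\le Cm$, a large enough $C$ makes both the bias in Lemma S2 and $(\mathbb E\|\tilde Y_i-Y_i\|^2)^{1/2}$ at most $\tau s_r/2$.

A client needs at most $a=\lceil C(m+J)/M\rceil+J'+2$ active rounds. Use a window of $\lceil(2a+8\log(b/\tau))/p\rceil$ rounds. A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. By a union bound, all clients finish with probability at least $1-\tau$.

For the analysis only, let late clients finish outside the window, with $\mathscr C$ replaced by the identity. The contraction above still holds. Put $\tilde Y=b^{-1}\sum_i\tilde Y_i$. The $Y_i$ are independent, so Lemma S2 gives

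$$\mathbb E\|\tilde Y-\mathcal D_rf\|^2\le Cs_r^2 .$$

The bias $e=\mathbb E\tilde Y-\mathcal D_rf$ satisfies $\|e\|\le\tau s_r$.

Let $I$ be an independent Bernoulli variable with mean $\tau$. Then $\tilde Y-Ie/\tau$ has mean $\mathcal D_rf$. Its variance is at most $C_0s_r^2$, because $\|e/\tau\|\le s_r$. It equals the real answer whenever $I=0$ and all clients finish. ∎

**Lemma S4.** *Suppose that, conditionally on the past, answers of type $r$ have mean $\mathcal D_rf$ and variance at most $\sigma_r^2$, where $\sigma_2^2\le L^2/(2N^3)$. Then Algorithm 1 satisfies*

$$\mathbb Ef(\theta_T)-f^\star\le\frac{128LR_\Theta^2}{N^2T^2}+\frac{N^2T\sigma_1^2}{8L}.$$

*Proof.* Fix $t$ and write $u=\theta^\star$. Define

$$e_t=g_t-\nabla f(X_t(w_0)),\qquad\Phi(w)=A_tf(X_t(w))+t\langle e_t,w\rangle .$$

Since $A_ta_t=t$ and $ta_t\le2$, the function $\Phi$ is convex with a $2L$-Lipschitz gradient. The error $\zeta_k=tg_{t,k}-\nabla\Phi(\underline w_k)$ is conditionally centred, with conditional variance at most $4\sigma_2^2\|\underline w_k-w_0\|^2$.

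*Inner loop.* We have $\bar w_k-\underline w_k=a_k(w_k-w_{k-1})$ and $A_ka_k^2\le2$. Smoothness and convexity give

$$A_k\Phi(\bar w_k)\le A_{k-1}\Phi(\bar w_{k-1})+k\Phi(u)+k\langle\nabla\Phi(\underline w_k),w_k-u\rangle+2L\|w_k-w_{k-1}\|^2 .$$

The point $w_k$ minimises a $\nu_k$-strongly convex function over $\Theta$, so

$$kt\langle g_{t,k},w_k-u\rangle+\tfrac{k\mu}2\|w_k-w_0\|^2+\tfrac{\nu_{k-1}}2\|w_k-w_{k-1}\|^2+\tfrac{\nu_k}2\|u-w_k\|^2\le\tfrac{k\mu}2\|u-w_0\|^2+\tfrac{\nu_{k-1}}2\|u-w_{k-1}\|^2 .$$

By Young's inequality,

$$-k\langle\zeta_k,w_k-u\rangle\le-k\langle\zeta_k,w_{k-1}-u\rangle+2L\|w_k-w_{k-1}\|^2+\frac{k^2\|\zeta_k\|^2}{8L}.$$

Add these three inequalities, use $\nu_{k-1}\ge8L$, and sum over $k$. With $S=\sum_{k\le N}k\|w_k-w_0\|^2$ and $\nu_N=2\mu A_N$, we obtain

$$\mathbb E\Big[A_N\big(\Phi(\bar w_N)-\Phi(u)+\mu\|u-w_N\|^2-\mu\|u-w_0\|^2\big)+\frac\mu2S\Big]\le\frac{\sigma_2^2}{2L}\sum_{k\le N}k^2\,\mathbb E\|\underline w_k-w_0\|^2 .$$

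Now $A_k\underline w_k=\sum_{j<k}jw_j+kw_{k-1}$. Jensen's inequality gives $A_k\|\underline w_k-w_0\|^2\le3S$, hence $k^2\|\underline w_k-w_0\|^2\le6S$. Since $\mu\ge8L/N^2$, the right-hand side is at most $(3N\sigma_2^2/L)\,\mathbb ES\le(\mu/4)\,\mathbb ES$. Jensen's inequality also gives $S\ge A_N\|\bar w_N-w_0\|^2$. Therefore

$$\mathbb E\Big[\Phi(\bar w_N)-\Phi(u)+\frac\mu4\|\bar w_N-w_0\|^2\Big]\le\mu\,\mathbb E\big[\|u-v_{t-1}\|^2-\|u-v_t\|^2\big]. \tag{S3}$$

*Outer loop.* By convexity, $A_tf(X_t(u))\le A_{t-1}f(\theta_{t-1})+tf^\star$. We also have $\mathbb E\langle e_t,w_0-u\rangle=0$ and

$$t\langle e_t,\bar w_N-w_0\rangle+\frac\mu4\|\bar w_N-w_0\|^2\ge-\frac{t^2\|e_t\|^2}\mu .$$

The left-hand side of (S3) is thus at least

$$A_t\,\mathbb E[f(\theta_t)-f^\star]-A_{t-1}\,\mathbb E[f(\theta_{t-1})-f^\star]-t^2\sigma_1^2/\mu .$$

Summing over $t$ yields $A_T\,\mathbb E[f(\theta_T)-f^\star]\le4\mu R_\Theta^2+TA_T\sigma_1^2/\mu$. We conclude with $A_T\ge T^2/2$ and $8L/N^2\le\mu\le16L/N^2$. ∎

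## S2 Lower Bound

The hard objective is a chain of $T$ levels. Each level hides $B$ signs, one for each pair formed by a client and a small cube of random effects. An evaluation reveals one sign of the current level. The next level stays invisible until a constant fraction of these signs is known. The notation of this section is independent of that of Section S1.

### S2.1 Construction

**Parameters.** Let $\kappa\in(0,1]$ be the absolute constant fixed in Lemma S5, and let $C_1$ be a large constant depending only on $d$. Set

$$h=1/\lceil C_1n^{3/(3d+2)}\rceil,\qquad B=bh^{-d},\qquad\delta=B^{-1/2},\qquad T=\lceil h^{-2/3}\rceil,$$

$$\beta=\kappa/40,\qquad\rho=\beta/(8T),\qquad R=2\sqrt T/\rho,\qquad\Lambda=h^2\delta .$$

Then $R\le CT^{3/2}\le C/h$ and $(\delta T^2)^2\le16h^{d-8/3}/b$. We may therefore assume that

$$h\ \text{ and }\ \delta T^2\ \text{ are below any prescribed constant depending on } d. \tag{S4}$$

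For $d\ge3$ it suffices to take $C_1$ large. For $d\le2$ we then take $C_d$ large in the condition on $b$. The constants in Section S2.3 do not depend on $C_1$. In particular, (S4) gives $\delta R\le1$.

Fix two smooth functions on $\mathbb R$:

- $\zeta$ is non-increasing, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$;
- $\chi$ is bounded, with $\chi(s)=s$ on $[-2,2]$, $0\le\chi'\le1$ and $|\chi''|\le1$.

For $r\ge0$, put $\bar r=\min\{r,1\}$ and

$$\lambda(r)=\big(1-\zeta(r/\rho)\big)\big(1-(1-r)_+^3\big),\qquad a(r)=\int_0^r\min\{(s-\rho)_+,2\}\,\mathrm ds+\delta(r-\rho)_+^2 .$$

The function $\lambda$ takes values in $[0,1]$, vanishes on $[0,2\rho]$ and equals $1$ on $[1,\infty)$. With absolute constants,

$$\lambda\le3\bar r,\qquad\lambda\ge\bar r\ \text{ for } r\ge3\rho,\qquad|\lambda'|\le C,\qquad|\lambda''|\le C/r. \tag{S5}$$

**One level.** Let $x=(x_0,x_1,\dots,x_B)\in\mathbb R^{1+B}$, and let $v\in\{0\}\times\{\pm\delta\}^B$, which is a unit vector. Put $\nu=v+(\beta,0,\dots,0)$ and

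$$y(x)=\sum_{c=1}^Bv_c\chi(x_c),\qquad G(x)=a(\|x\|)-\kappa\lambda(\|x\|)\,y(x),$$

$$H(x)=\inf_{s\ge0}\{G(x-s\nu)+\rho s\},\qquad P(x)=\inf_{s\ge0}\{G(x-s\nu)-\beta s\}.$$

**The chain.** Take $T$ sign vectors $v^{(j)}$, with associated $\nu^{(j)},y_j,G_j,H_j,P_j$. For $x=(x^{(1)},\dots,x^{(T)})$, define $u(x)\in\mathbb R^{2T}$ by

$$u_{2j-1}=-x_0^{(j)}-6j+3,\qquad u_{2j}=(P_j-H_j)(x^{(j)})-6j .$$

Let $S(u)=\max_\pi\{\langle\pi,u\rangle-\|\pi\|^2/2\}$, where $\pi$ ranges over probability vectors of the same length as $u$. The function $S$ is convex and non-decreasing in each coordinate. It satisfies $S(u+s\mathbf 1)=S(u)+s$ and $\max u-1/2\le S(u)\le\max u$.

The gradient of $S$ is the Euclidean projection onto the simplex. It is therefore $1$-Lipschitz, and any coordinate smaller than $\max u-1$ can be deleted without changing $S$. Set

$$F(x)=\sum_{j=1}^TH_j(x^{(j)})+S(u(x)).$$

**Splitting among clients.** Write $\lambda_j=\lambda(\|x^{(j)}\|)$ and $\Gamma_j=\zeta\big(\sum_{l>j}\lambda_l^2\big)$. Define

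$$Y_c(x)=\sum_{j=1}^T\Gamma_j\lambda_j\,v_c^{(j)}\chi(x_c^{(j)}),\qquad F^\circ=F+\kappa\sum_{c=1}^BY_c .$$

Partition $[B]$ into sets $\mathcal C_1,\dots,\mathcal C_b$ of size $h^{-d}$, and put $W_i=\sum_{c\in\mathcal C_i}Y_c$. Identify each $\mathcal C_i$ with the cubes of side $h$ in $(0,1)^d$.

Fix a smooth $\psi\ge0$ with compact support in $(0,1)^d$ and integral $1$. Let $\psi_c(z)=\psi((z-z_c)/h)$, where $z_c$ is the lower corner of cube $c$.

**The model.** Let $O=[O_1,\dots,O_T]$ be a $d_\Theta\times T(1+B)$ matrix with orthonormal columns. Put $x^{(j)}(\theta)=R\,O_j^\top\theta$, so that $\|x(\theta)\|\le R$ on $\Theta$. With $\varphi$ the standard Gaussian density and $x=x(\theta)$, define

$$e^{-U_i(\theta,z)}=\exp\Big\{-\Lambda F^\circ(x)-\frac{\Lambda T}2\|\theta\|^2\Big\}\Big[\varphi(z)+\kappa\Lambda B\sum_{c\in\mathcal C_i}Y_c(x)\psi_c(z)\Big]. \tag{S6}$$

This is a FedPop model with a Gaussian prior on the random effect and a bounded likelihood.

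Finally, let $\mathcal R_j$ be the set of points $x$ such that

$$\|x\|\le R,\qquad|\langle v^{(j)},x^{(j)}\rangle|\le\beta\|x^{(j)}\|,\qquad\|x^{(l)}\|<\rho\ \text{ for all } l>j .$$

### S2.2 Main Result

*Proof of Theorem 2.* Draw $O$ uniformly, and draw all signs independently and uniformly. By Lemma S7, every realisation is an admissible model.

The total evaluation budget has mean $bn$, so it is at most $2bn$ with probability at least $1/2$. Condition on a participation pattern with this property and on the internal randomness of the algorithm. The algorithm is now deterministic. Counting its output as a last query, it makes at most $2bn+1$ queries. By padding, we may assume that their number is fixed.

Let $q=\lfloor\beta^2B/4\rfloor$. For $C_1$ large,

$$2bn+1\le q(T-1)\le BT .$$

Assign query $t$ to phase $j(t)=\lceil t/q\rceil\le T-1$. Consider the *surrogate run*, in which query $t$ is answered with the function $U_i^{[j(t)]}$ of Lemma S8. Let $\theta_t$ be its query points and $x_t=x(\theta_t)$.

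If $x_t\in\mathcal R_{j(t)}$ for all $t$, then by induction and Lemma S8(i) the real run equals the surrogate run. We bound the probability that this condition fails. Fix $t$ and write $j=j(t)$.

*Later levels.* By Lemma S8(ii), $\theta_t$ is a function of $O_1,\dots,O_j$ and the signs. Given these, for $l>j$, each column of $O_l$ is uniform on the unit sphere of a subspace of dimension at least $d_\Theta/2$. Markov's inequality gives

$$\mathbb P\big(\|x_t^{(l)}\|\ge\rho\big)\le\frac{2R^2(1+B)}{\rho^2d_\Theta}.$$

The sum over $t$ and $l$ is at most $CB^2T^7/d_\Theta$. Since $BT\le Cbn$ and $T^5\le Cn^2$, this is at most $1/4$ for $C_d$ large.

*Current level.* Given $O$ and $v^{(1)},\dots,v^{(j-1)}$, the point $x_t$ is determined by fewer than $q$ adaptively chosen coordinates of $v^{(j)}$. The other coordinates remain independent and uniform.

By the Cauchy–Schwarz inequality, the revealed coordinates contribute at most $\delta\sqrt q\,\|x_t^{(j)}\|\le\beta\|x_t^{(j)}\|/2$ to $|\langle v^{(j)},x_t^{(j)}\rangle|$. By Hoeffding's inequality, the others contribute more than $\beta\|x_t^{(j)}\|/2$ with probability at most $2e^{-\beta^2B/8}$. The sum over $t$ is at most $2B^2e^{-\beta^2B/8}$, because $T\le B$. By (S4), this is at most $1/4$.

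*Conclusion.* With conditional probability at least $1/2$, the output lies in some $\mathcal R_j$ with $j<T$, so that $\|x^{(T)}(\hat\theta)\|<\rho$. By Lemma S7, the gap averaged over the model and the run is at least

$$\frac{\Lambda T}{16}\ge\frac{h^{(3d+8)/6}}{16\sqrt b}\ge\frac{c_d}{\sqrt b\,n^{\alpha_d}} .$$

Some realisation of the model attains at least this average. ∎

### S2.3 Supporting Lemmata

**Lemma S5.** *For a small enough absolute constant $\kappa$, the following hold.*

- *(i) $H$ and $P$ are convex. Their gradients are $4$-Lipschitz, and bounded by $20$ on $\{\|x\|\le R\}$. Moreover $P\le H$, $H\ge0$, and $H=0$ on $\{\|x\|\le\rho\}$.*
- *(ii) $H(\nu/\rho)\le1$ and $P(\nu/\rho)\le-8T$.*
- *(iii) Let $\|x\|\le R$ and $|\langle v,x\rangle|\le\beta\|x\|$. Then $H=G$ near $x$. If also $\|x\|\ge1$, then $P=G$ near $x$.*

*Proof.* Write $r=\|x\|$. We have $|y|\le r$, $\|\nabla y\|\le1$ and $\|\nabla^2y\|\le\delta$. By (S5), the Hessian of $\lambda(r)y$ vanishes for $r\le2\rho$. Its norm is at most an absolute constant for $r\le1$, and at most $\delta$ for $r\ge1$. Choose $\kappa$ so that $\kappa\|\nabla^2(\lambda y)\|\le1/2$ and $\kappa|\lambda'|\le1$ everywhere.

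The function $x\mapsto a(r)$ has a Lipschitz gradient. Its Hessian has eigenvalues $a''(r)$ and $a'(r)/r$, which lie in $[0,3]$. They are at least $1/2$ on $[2\rho,1]$ and at least $\delta$ on $[1,\infty)$. Hence $G$ is convex with a $4$-Lipschitz gradient. It vanishes for $r\le\rho$, so $G\ge0$.

(i) We have

$$\delta(r-1)_+^2-r\le G\le3r+\delta r^2 .$$

With $w=\|x-s\nu\|$, we have $s\le w+r$, and so

$$G(x-s\nu)-\beta s\ge\delta(w-1)_+^2-2w-r\ge-2-1/\delta-r .$$

Thus $H$ and $P$ are finite, with $P\le H$ and $0\le H\le G$.

Both are convex, being partial infima of jointly convex functions. The functions $H-2\|\cdot\|^2$ and $P-2\|\cdot\|^2$ are infima of concave functions, hence concave. Together these facts show that $\nabla H$ and $\nabla P$ exist and are $4$-Lipschitz.

On $\{r\le2/\delta\}$, the bounds above give $|H|,|P|\le10/\delta$. By convexity, the gradients are bounded by $20$ on $\{r\le1/\delta\}$, which contains $\{r\le R\}$.

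(ii) Take $s=1/\rho$ in both infima.

(iii) The case $x=0$ follows from (i). For $x\ne0$,

$$\partial_\nu G(x)=\big(a'(r)-\kappa\lambda'(r)y\big)\frac{\langle\nu,x\rangle}r-\kappa\lambda(r)\,\delta^2\sum_c\chi'(x_c).$$

Since $\delta r\le\bar r$, we have $|a'-\kappa\lambda'y|\le5\bar r$. Also $|\langle\nu,x\rangle|\le2\beta r$. At most $R^2/4\le B/4$ coordinates satisfy $|x_c|>2$, so $\delta^2\sum_c\chi'(x_c)\ge3/4$. Therefore

$$\partial_\nu G(x)\le\frac\kappa4\,\bar r-\frac{3\kappa}4\,\lambda(r).$$

By (S5), this is less than $\rho$ in all cases, and at most $-\kappa/2<-\beta$ when $r\ge1$. These strict inequalities persist near $x$. They say that the convex functions of $s$ defining $H$ and $P$, respectively, have positive derivative at $0$. The corresponding infimum is then attained at $s=0$. ∎

The gates $\Gamma_j$ keep the functions $Y_c$ small, however long the chain is.

**Lemma S6.** *Let $e$ be a unit vector and $k\in\{0,1,2\}$. Then $|\partial_e^kY_c|\le C\delta$ everywhere, and $\sum_i|\partial_e^kW_i|^2\le CR^2/b$ on $\{\|x\|\le R\}$.*

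*Proof.* Fix $x$ and write $r_j=\|x^{(j)}\|$. Let $\mathcal J$ be the set of $j$ with $\sum_{l>j}\lambda_l^2\le3$. For $j\notin\mathcal J$, the gate $\Gamma_j$ vanishes near $x$.

The set $\mathcal J$ is a final segment of $[T]$, so $\sum_{j\in\mathcal J}\lambda_j^2\le4$. Since $\bar r_j\le\max\{\lambda_j,3\rho\}$,

$$\sum_{j\in\mathcal J}\bar r_j^2\le4+9T\rho^2\le5 .$$

By (S5), $\|\nabla\lambda_l^2\|\le C\lambda_l$ and $\|\nabla^2\lambda_l^2\|\le C$. Different $l$ involve different blocks of $x$. Hence the first two derivatives of $\Gamma_j$ at $x$ are bounded by $C$ for $j\in\mathcal J$.

Now let $A\ge1$, and let $\mathbf y_j$ be vector-valued functions of $x^{(j)}$. Assume that, at $x$, we have $\|\mathbf y_j\|\le\min\{r_j,A\}$ and that the first two derivatives of $\mathbf y_j$ have norm at most $1$. By (S5), the products $\mathbf g_j=\lambda_j\mathbf y_j$ satisfy

$$\|\mathbf g_j\|\le CA\bar r_j^2,\qquad\|\partial_e\mathbf g_j\|\le C\bar r_j\|e^{(j)}\|,\qquad\|\partial_e^2\mathbf g_j\|\le C\|e^{(j)}\|^2 .$$

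The product rule gives

$$\Big\|\partial_e^k\sum_j\Gamma_j\mathbf g_j\Big\|\le C\sum_{j\in\mathcal J}\big(A\bar r_j^2+\bar r_j\|e^{(j)}\|+\|e^{(j)}\|^2\big)\le CA .$$

For the first claim, take $\mathbf y_j=\delta^{-1}v_c^{(j)}\chi(x_c^{(j)})$ and $A=\sup|\chi|$. For the second, take $A=R$ and

$$\mathbf y_j=\sqrt b\,\Big(\sum_{c\in\mathcal C_i}v_c^{(j)}\chi(x_c^{(j)})\Big)_{i\in[b]} .$$

This is the image of $(\chi(x_c^{(j)}))_c$ under a matrix with orthonormal rows, so it satisfies the required bounds. ∎

**Lemma S7.** *The model (S6) satisfies H1 and H2 with $\mathtt m=1$ and $\mathtt L\le C$, and $\nabla U_i$ is $C$-Lipschitz on $\Theta\times\mathbb R^d$. If $\theta\in\Theta$ and $\|x^{(T)}(\theta)\|<\rho$, then $f(\theta)-f^\star\ge\Lambda T/4$.*

*Proof.* *Regularity.* By Lemma S6, $|\kappa\Lambda BY_c\psi_c|\le Ch^2$. Each of the first two differentiations in $\theta$ or $z$ costs a factor at most $C/h$, because $R\le C/h$. For a given client, the $\psi_c$ have disjoint supports in $(0,1)^d$.

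By (S4), the bracket in (S6) therefore lies between $\varphi/2$ and $2\varphi$. Its logarithm is $\log\varphi$ plus a function that vanishes for $z\notin(0,1)^d$ and whose first two derivatives are bounded by $C$.

On $\{\|x\|\le R\}$, Lemma S5(i) shows that the Jacobian of $u$ is block diagonal, bounded by $C$ and $C$-Lipschitz. So $\nabla F$ is $C$-Lipschitz and bounded by $CR$. By Lemma S6 and the Cauchy–Schwarz inequality, the first two derivatives of $\sum_iW_i$ are bounded by $CR$.

Hence the gradient of $\theta\mapsto\Lambda F^\circ(x(\theta))$ is bounded and Lipschitz, with constants at most $C\Lambda R^3\le C\delta R\le C$. Also $\Lambda T\le1$. Thus $U_i$ equals $\|z\|^2/2$ plus a function whose gradient is bounded by $C$ and $C$-Lipschitz. This gives H2 and the joint Lipschitz bound.

*Convexity.* The bracket in (S6) integrates to $1+\ell_i$, where $\ell_i=\kappa\Lambda bW_i$ and $|\ell_i|\le Ch^2\le1/2$. Since $b^{-1}\sum_i\ell_i=\Lambda(F^\circ-F)$,

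$$f=\Lambda F+\frac{\Lambda T}2\|\theta\|^2+E,\qquad E=\frac1b\sum_i\big(\ell_i-\log(1+\ell_i)\big).$$

For any unit vector $e$ in the variable $x$, Lemma S6 gives

$$0\le E\le\frac1b\sum_i\ell_i^2\le C\Lambda^2R^2,\qquad|\partial_e^2E|\le\frac Cb\sum_i\big(|\partial_e\ell_i|^2+|\ell_i||\partial_e^2\ell_i|\big)\le C\Lambda^2R^2 .$$

So on $\Theta$, both $E$ and $\|\nabla_\theta^2E\|$ are at most

$$C\Lambda^2R^4\le C\Lambda T\cdot\delta T^2\le\Lambda T/4,$$

by (S4). In particular $\frac{\Lambda T}2\|\theta\|^2+E$ is convex on $\Theta$.

Next, $F=S\big(u+(\sum_lH_l)\mathbf 1\big)$. Every coordinate of the argument is convex, because the term $-H_j$ in $u_{2j}$ cancels. Since $S$ is convex and non-decreasing, $F$ is convex. This proves H1.

*Gap.* If $\|x^{(T)}\|<\rho$, then $F(x)\ge u_{2T-1}-1/2\ge-6T$, and so $f(\theta)\ge-6\Lambda T$.

The point $\bar x=(\nu^{(j)}/\rho)_{j\le T}$ has norm at most $R$, so $\bar\theta=O\bar x/R$ belongs to $\Theta$. We have $\bar x_0^{(j)}=8T$. By Lemma S5, all coordinates of $u(\bar x)$ are at most $-8T$, and $\sum_jH_j(\bar x^{(j)})\le T$. Hence

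$$f^\star\le f(\bar\theta)\le\Big(-7+\frac12+\frac14\Big)\Lambda T . \qquad ∎$$

**Lemma S8.** *For each $j\in[T]$ there are differentiable functions $U_i^{[j]}$, $i\in[b]$, with the following properties.*

- *(i) $U_i=U_i^{[j]}$ near every $(\theta,z)$ such that $x(\theta)\in\mathcal R_j$.*
- *(ii) The value and gradient of $U_i^{[j]}$ at any $(\theta,z)$ are determined by $O_1,\dots,O_j$, by $v^{(1)},\dots,v^{(j-1)}$, and by at most one coordinate of $v^{(j)}$. The index of that coordinate depends only on $(i,z)$.*

*Proof.* Let $x\in\mathcal R_j$. Near $x$, Lemma S5 gives $H_j=G_j$, and $H_l=\lambda_l=0$ for $l>j$. The coordinates of $u$ with index above $2j$ are less than $-6j-2$. There are two cases.

- If $x_0^{(j)}\ge1$, Lemma S5(iii) gives $u_{2j}=-6j$ near $x$. All later coordinates can then be deleted from $S$.
- If $x_0^{(j)}<1$, then $u_{2j-1}>-6j+2$ near $x$, while $u_{2j}\le-6j$. All coordinates from index $2j$ on can be deleted, and appending a coordinate equal to $-6j$ changes nothing.

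In both cases, $S(u)=S(u_1,\dots,u_{2j-1},-6j)$ near $x$.

Let $\Gamma_l^{[j]}$ and $Y_c^{[j]}$ be $\Gamma_l$ and $Y_c$ evaluated at $(x^{(1)},\dots,x^{(j)},0,\dots,0)$. Near $x$ they agree with $\Gamma_l$ and $Y_c$, and $\Gamma_j=1$. Since $G_j+\kappa\lambda_jy_j=a(\|x^{(j)}\|)$, the function $F^\circ$ agrees near $x$ with

$$F^{\circ[j]}=\sum_{l<j}\big(H_l+\kappa\Gamma_l^{[j]}\lambda_ly_l\big)+a(\|x^{(j)}\|)+S(u_1,\dots,u_{2j-1},-6j).$$

Define $U_i^{[j]}$ by (S6), with $F^{\circ[j]}$ and $Y_c^{[j]}$ in place of $F^\circ$ and $Y_c$. The bracket stays positive by Lemma S6, and (i) holds.

These functions involve only $x^{(1)},\dots,x^{(j)}$ and $v^{(1)},\dots,v^{(j)}$. Moreover, $F^{\circ[j]}$ does not involve $v^{(j)}$, and $Y_c^{[j]}$ involves it only through $v_c^{(j)}$. Near any $z$, at most one $\psi_c$ with $c\in\mathcal C_i$ is non-zero. This proves (ii). ∎
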